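# An Exact Asymptotic Regret Law for Gaussian Process Regulation with Unknown Actuation, with Application to Attitude Takeover

Claude

*Autonomous unpublished manuscript*

**Abstract**—In attitude takeover control, neither the inertia of the combined spacecraft nor the reaction of the target is known, so a Gaussian process (GP) model of the dynamics must have the control torque among its arguments. This paper determines the least possible cost of learning such a model while regulating the plant. The plant is a square, possibly nonaffine, discrete-time system on a compact domain. It has Gaussian noise of known variance $\sigma^2$, a unique, interior and nondegenerate ideal input, and an incremental minimum-phase property. For almost every such plant under a continuously differentiable GP prior, the regret of every causal controller is at least $(1-o(1))\sigma^2\operatorname{tr}(W)\Gamma_T^\circ$. Here $W$ is the output weight and $\Gamma_T^\circ$ is the information gain along the trajectory of the controller that knows the plant. For continuously differentiable plants, one certainty-equivalence controller attains this constant almost surely. It knows neither the gain nor the direction of the actuation, and it needs only a countable, uniformly bounded list of kernels containing the true one. It departs from model inversion finitely often, by a rule based on topological degree. For an Euler-discretized attitude model with a torque margin and fast sampling, the controller keeps the spacecraft in its envelope and is optimal to first order among controllers that do so, with high probability and on horizons exponentially long in the sampling rate.

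**Index Terms**—Attitude takeover control, certainty equivalence, Gaussian process, information gain, nonaffine systems, regret.

## I. INTRODUCTION

After a servicing spacecraft has captured a noncooperative target, it must control the attitude of a body whose inertia it does not know, while the target may resist with its own actuators. Liu, Wang, Lee, and Tóth [1] have proposed to learn both effects online with a *Gaussian process* (GP) and to cancel them by feedforward. Their analysis concerns ultimate boundedness. It leaves open how much accuracy is lost through learning, and whether another controller, for example one that excites the spacecraft to identify it, could lose less.

The feature of [1] that motivates this paper is that its GP depends on the torque as well as the state. The control law is therefore an implicit equation, which may have no admissible solution. In adaptive dynamic inversion, this difficulty is usually removed by a contraction or solvability assumption [2], [3]. Clipping the input is not enough: Lai and Robbins [4] have shown that clipped certainty equivalence can stay at a wrong input forever, even for a scalar linear plant.

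For nonlinear plants, Kakade *et al.* [5] and Sukhija *et al.* [6] have obtained regret bounds for general costs, of order $\sqrt T$ times a factor involving the maximal information gain of the whole state-input domain. Boffi *et al.* [7] have obtained square-root regret for matched uncertainty with a known input matrix. Li [8] has recently established regret rates for nonlinear least-squares regulators with finitely many parameters, assuming that the fitted models can be inverted.

Exact results are available for linear plants. Lai [9] and Lai and Wei [10] have found the optimal logarithmic regret and attained it with occasional probing. Guo [11] has proved a logarithm law for the least-squares regulator. Z. Liu [12] has extended it to single-input plants with unknown gain and shown that, under zero reference, the unknown gain does not increase the leading constant. Related polylogarithmic bounds for multivariable linear plants appear in [13]. The results [9]–[12] are the closest precedents of this paper. They allow unbounded regressors and are not special cases of the theorems below.

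Two gaps remain for input-dependent GP models:

(*i*) The posterior mean need not be invertible, and it may misjudge the direction in which the input acts.

(*ii*) The above results give no exact optimal regret for a nonparametric plant with unknown actuation. The ideal trajectory lies on a surface in the state-input domain, and finding that surface requires information from outside it.

The main contributions are as follows. They assume Gaussian noise, a compact domain, a continuously differentiable feature map, and Conditions 1–3 below.

1) A lower bound is proved for every causal controller and almost every plant under the GP prior. It involves only the information gain along the ideal trajectory (Theorem 1).

2) A controller is constructed that attains this bound with the exact constant. It need not know the control direction or which kernel in a given list is correct (Theorem 1). With one kernel and a sign condition on the actuation, the upper bound also holds for every plant in the *reproducing kernel Hilbert space* (RKHS) (Theorem 2).

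3) For the squared exponential and Matérn kernels and an analytic nominal model, the regret is bounded with exponents that do not involve the number of inputs. The Matérn exponent is exact when the ideal states have a bounded conditional density (Proposition 1).

4) The bounds are transferred to large-angle takeover maneuvers of the Euler-discretized spacecraft, under a torque margin and fast sampling, on exponentially long horizons (Theorem 3).

Several ideas come from earlier work. Placing a prior on the plant to study closed-loop least squares is the Bayesian embedding of [9], [14]. The role of the log-determinant in GP prediction is known from [15], [16]. The use of a fixed-point argument to force a prediction error is related to forecast hedging [17]. The kernel selection argument follows [18], [19].

Section II formulates the problem. Section III studies GP regression under feedback. Section IV gives the controller and the regret law. Section V evaluates the law and applies it to the spacecraft, and Section VI concludes.

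*Notation:* $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, and $\|y\|_W^2=y^\top Wy$. For a Hilbert space vector $\phi$, the operator $\phi\phi^\top$ maps $f$ to $\langle\phi,f\rangle\phi$. The matrix $q^\times$ represents the cross product with $q$. Time starts at zero. The positive constants $c,C$ may change from line to line and never depend on the horizon $T$.

## II. PROBLEM FORMULATION

### A. Uncertain System Model

Let $q$, with $\|q\|<1$, be the vector part of the attitude error quaternion. Let $\omega$ be the angular velocity and put $x=(q,\omega)$. With sampling time $h$, we use the following Euler discretization of the model in [1]:

$$q_{t+1}=q_t+h\,\Xi(q_t)\omega_t,\qquad \omega_{t+1}=\omega_t+h\big(\alpha(x_t,u_t)+\varepsilon_t\big).\tag{1}$$

Here $\Xi(q)=\frac12\big(\sqrt{1-\|q\|^2}\,I+q^\times\big)$, $u_t$ is the torque of the servicer, and $\varepsilon_t$ is a random disturbance acceleration. For a rigid body with inertia $J\succ0$ and a target that applies the feedback torque $\tau(x)$,

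$$\alpha(x,u)=J^{-1}\big(u+\tau(x)-\omega^\times J\omega\big).\tag{2}$$

A degraded actuator, or a target that reacts to $u$, can make $\alpha$ nonaffine in $u$. We therefore only write $\alpha=\alpha_0+\Delta$, with $\alpha_0$ known.

For gains $k_p,k_d>0$, define

$$w(q)=-\frac{2k_pq}{\sqrt{1-\|q\|^2}},\qquad s=\omega-w(q),\qquad \alpha_c(x)=\frac{w(q+h\Xi(q)\omega)-w(q)}{h}-k_ds .$$

The measured output $y_t=(\omega_{t+1}-\omega_t)/h-\alpha_c(x_t)$ is the deviation from the commanded acceleration $\alpha_c$. Since $\Xi(q)w(q)=-k_pq$, system (1) becomes

$$s_{t+1}=(1-hk_d)s_t+hy_t,\qquad q_{t+1}=(1-hk_p)q_t+h\,\Xi(q_t)s_t .\tag{3}$$

This leads to the general model

$$y_t=F(x_t,u_t)+\varepsilon_t,\qquad x_{t+1}=G_t(x_t,u_t,y_t),\qquad F=F_0+\Delta .\tag{4}$$

The state lies in a compact set $X\subset\mathbb R^d$. The input lies in a compact convex set $U\subset\mathbb R^m$ with nonempty interior, and $y_t\in\mathbb R^m$. The initial state, the continuous function $F_0$ and the measurable $X$-valued maps $G_t$ are known. The continuous function $\Delta$ is unknown. For the spacecraft, $F_0=\alpha_0-\alpha_c$ and $X$ is the operating envelope. Exits from the envelope are treated in Section V-B.

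Write $z_t=(x_t,u_t)$, $Z=X\times U$, $D=d+m$ and $F_t=F(z_t)$. A *controller* chooses $u_t$ measurably from $y_0,\dots,y_{t-1}$ and from random draws that are independent of $\Delta$ and the noise.

**Assumption 1.** The $\varepsilon_t$ are independent $\mathcal N(0,\sigma^2I_m)$ vectors, with $\sigma>0$ known. The kernel has the form $\kappa(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi$ is a continuously differentiable map from $\mathbb R^D$ to a Hilbert space $\mathcal H$.

This assumption is in force throughout. It covers the squared exponential kernel and the Matérn kernels with $\nu>1$. It also covers the finite-rank kernels built from them with inducing points, for which GP regression is recursive least squares without forgetting.

**Assumption 2.** The components of $\Delta$ are independent $\mathcal{GP}(0,\kappa)$ functions, independent of the noise.

**Condition 1.** There are constants $a,L>0$ and an $L$-Lipschitz map $u^*:X\to U$ such that

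$$a\|u-u^*(x)\|\le\|F(x,u)\|\le L\|u-u^*(x)\|\qquad\text{for all }(x,u)\in Z .$$

The *ideal trajectory* $z_t^\circ=(x_t^\circ,u^*(x^\circ_t))$ is generated by the feedback $u^*$ from the same initial state and the same noise. Its output is $\varepsilon_t$. The next condition is an incremental minimum-phase property.

**Condition 2** (at horizon $T$). $\ \sum_{t<T}\|x_t-x_t^\circ\|^2\le L^2\sum_{t<T}\|F_t\|^2$.

**Remark 1.** For a suitable $L$, Condition 2 holds for every controller and every horizon if

$$\|G_t(x,u,y)-G_t(x',u',y')\|\le\vartheta\|x-x'\|+C\|y-y'\|,\qquad\vartheta<1.$$

It also holds for saturated regressors such as $x_t=(\tanh y_{t-1},\dots,\tanh y_{t-n})$. For the spacecraft it is proved in Section V-B.

### B. Control Objectives

For a fixed weight $W\succ0$, the *regret* is

$$R_T=\sum_{t<T}\|F_t\|_W^2 .$$

Its expectation is the excess of $\mathbb E\sum_{t<T}\|y_t\|_W^2$ over the cost of the ideal controller. For the spacecraft, (3) gives

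$$\|y_t\|_W^2=k_d^2\|s_t\|_W^2+(1-hk_d)\Big\|\frac{s_{t+1}-s_t}{h}\Big\|_W^2+\frac{k_d}{h}\big(\|s_{t+1}\|_W^2-\|s_t\|_W^2\big).$$

Up to boundary terms, the criterion is thus a quadratic cost on the combined attitude and rate error $s$ and on its rate of change. The objective is to find the smallest achievable $R_T$ to first order, and a controller that achieves it.

## III. GAUSSIAN PROCESS LEARNING UNDER FEEDBACK

### A. Gaussian Process Regression

Put $\phi_t=\phi(z_t)$ and $V_t=I+\sigma^{-2}\sum_{i<t}\phi_i\phi_i^\top$. The posterior covariance and mean are

$$\kappa_t(z,z')=\langle\phi(z),V_t^{-1}\phi(z')\rangle,\qquad \mu_t(z)=F_0(z)+\sigma^{-2}\sum_{i<t}\kappa_t(z,z_i)\big(y_i-F_0(z_i)\big).$$

Without an argument, $\mu_t$ means $\mu_t(z_t)$. Let

$$v_t=\kappa_t(z_t,z_t),\qquad e_t=F_t-\mu_t,\qquad A_T=\sum_{t<T}v_t,$$

and let $\bar\kappa$ bound $\kappa(z,z)$ on $Z$.

Let $\mathcal F_t$ be generated by $y_0,\dots,y_{t-1}$ and the draws up to time $t$, so that $z_t$ is $\mathcal F_t$-measurable. The rule that chooses $z_t$ contributes no factor depending on $\Delta$ to the likelihood. Under Assumption 2, the conditional law of $F$ given $\mathcal F_t$ is therefore Gaussian, with mean $\mu_t(\cdot)$ and covariance $\kappa_t(\cdot,\cdot)I_m$. In particular, $e_t$ has conditional law $\mathcal N(0,v_tI_m)$.

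The *information gain*, taken without the customary factor $1/2$, is

$$\Gamma_T=\log\det\big(I+\sigma^{-2}[\kappa(z_i,z_t)]_{i,t<T}\big)=\log\det V_T=\sum_{t<T}\log(1+v_t/\sigma^2).$$

The same quantity for the ideal trajectory is denoted by $\Gamma_T^\circ$.

We use three standard properties of $\Lambda(A)=\log\det(I+A)$ on positive semidefinite operators of finite rank. It is monotone, it is subadditive, and $\Lambda(bA)\le b\Lambda(A)$ for $b\ge1$. If $\Pi$ is an orthogonal projection of rank $n$, they imply

$$\Lambda\Big(\sum_t\psi_t\psi_t^\top\Big)\le n\log\Big(1+2\sum_t\|\psi_t\|^2\Big)+2\sum_t\|(I-\Pi)\psi_t\|^2 .\tag{5}$$

To see this, split each $\psi_t$ into its two components and use $(f+g)(f+g)^\top\preceq2ff^\top+2gg^\top$. Then bound the first part by its rank and the second by its trace.

### B. Properties of the Information Gain

The two lemmas of this subsection are deterministic. From now on, $p=D+2$.

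**Lemma 1.** For every sequence in $Z$, $\sum_{t\ge0}v_t^p\le C$. For every $\eta>0$ there is a constant $C_\eta$ such that

$$\sigma^2\Gamma_T\le A_T\le(1+\eta)\sigma^2\Gamma_T+C_\eta .\tag{6}$$

The constants do not depend on the sequence.

*Proof.* For $0<r\le\sqrt{\bar\kappa}$, partition $\phi(Z)$ into at most $Cr^{-D}$ sets of diameter at most $r$. The posterior variance satisfies

$$v_t=\min_\beta\Big\{\Big\|\phi_t-\sum_{i<t}\beta_i\phi_i\Big\|^2+\sigma^2\|\beta\|^2\Big\}.$$

If $n\ge1$ earlier features lie in the same set as $\phi_t$, equal weights on them give $v_t\le r^2+\sigma^2/n$. Each set therefore contributes at most $1+\sigma^2/r^2$ indices with $v_t>2r^2$. Hence

$$\#\{t:v_t>\xi\}\le C\xi^{-D/2-1},\qquad0<\xi\le\bar\kappa.$$

Integration against $p\xi^{p-1}d\xi$ proves the first claim.

The left inequality in (6) follows from $\log(1+\xi)\le\xi$. For the right one, use $\xi\le(1+\eta)\log(1+\xi)$ when $\xi=v_t/\sigma^2\le\eta$, and $v_t\le v_t^p/(\eta\sigma^2)^{p-1}$ otherwise. ∎

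The next lemma shows that excursions from a trajectory yield little information in proportion to their energy.

**Lemma 2.** For every $\eta>0$ there is a constant $C_\eta$ such that any two sequences $(z_t)$, $(z_t')$ in $Z$, with information gains $\Gamma_T$, $\Gamma'_T$, satisfy

$$\Gamma_T\le(1+\eta)\Gamma_T'+\eta\sum_{t<T}\|z_t-z_t'\|^2+C_\eta .$$

*Proof.* Let $\phi_t'=\phi(z'_t)$, $\psi_t=\phi_t-\phi'_t$ and $b=(1+1/\eta)/\sigma^2$. Since

$$\phi_t\phi_t^\top\preceq(1+\eta)\phi_t'\phi_t'^\top+(1+1/\eta)\psi_t\psi_t^\top,$$

we have $\Gamma_T\le(1+\eta)\Gamma'_T+\Lambda\big(b\sum_{t<T}\psi_t\psi_t^\top\big)$.

The derivatives of $\phi$ in unit directions, at points of the convex hull of $Z$, form a compact subset of $\mathcal H$. For any $\rho>0$, this subset lies within distance $\rho$ of a subspace of finite dimension $n$. Let $\Pi$ be the projection onto that subspace. Integrating along the segment from $z'_t$ to $z_t$ gives

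$$\|\psi_t\|\le C\|z_t-z_t'\|,\qquad\|(I-\Pi)\psi_t\|\le\rho\|z_t-z'_t\|.$$

With $E=\sum_{t<T}\|z_t-z_t'\|^2$, inequality (5) yields

$$\Lambda\Big(b\sum_{t<T}\psi_t\psi_t^\top\Big)\le n\log(1+CbE)+2b\rho^2E.$$

Choose $\rho$ with $2b\rho^2\le\eta/2$. Then $n$ is fixed, and the logarithmic term is at most $\eta E/2+C_\eta$. ∎

### C. Accumulated Prediction Error

Define $S_T=\sum_{t<T}\|e_t\|_W^2$ and $P_T=\sum_{t<T}\|\mu_t\|_W^2$. The errors $e_t$ are never observed, and they are not martingale differences. Their accumulated square nevertheless concentrates under any feedback.

**Lemma 3.** Under Assumption 2, every controller satisfies

$$\mathbb E\sum_{t\ge0}\|e_t\|^{2p}\le C .\tag{7}$$

For $\eta,\delta\in(0,1)$, with probability at least $1-\delta$, the following hold for all $T$:

$$|S_T-A_T\operatorname{tr}W|\le\eta A_T\operatorname{tr}W+C,\qquad \Big|\sum_{t<T}\mu_t^\top We_t\Big|\le\eta P_T+C .\tag{8}$$

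The constants do not depend on the controller, $F_0$ or $(G_t)$.

*Proof.* We have $\mathbb E[\|e_t\|^{2p}\mid\mathcal F_t]=Cv_t^p$, so Lemma 1 gives (7).

Fix a level $\ell>0$. The indicator $\chi_t=\mathbf 1\{A_{t+1}\le\ell\}$ is $\mathcal F_t$-measurable. Put

$$\xi_t=\chi_t\big(\|e_t\|_W^2-v_t\operatorname{tr}W\big).$$

The series $\sum_t\xi_t$ converges absolutely almost surely, because $\mathbb E\sum_t|\xi_t|\le2\ell\operatorname{tr}W$.

Let $i\le t$. Given $\mathcal F_t$, the pair $(e_i,e_t)$ is Gaussian with cross-covariance $\kappa_t(z_i,z_t)I_m$, and $e_t$ is centered. Odd centered Gaussian moments vanish, so the conditional mean of $e_i$ does not contribute to the covariance of the squares. Thus

$$\mathbb E[\xi_i\xi_t\mid\mathcal F_t]=2\chi_t\operatorname{tr}(W^2)\,\kappa_t(z_i,z_t)^2 .$$

Moreover,

$$\sum_{i<t}\kappa_t(z_i,z_t)^2=\sigma^2\langle\phi_t,V_t^{-1}(V_t-I)V_t^{-1}\phi_t\rangle\le\sigma^2v_t .$$

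Expanding finite sums and applying Fatou's lemma, we obtain

$$\mathbb E\Big(\sum_t\xi_t\Big)^2\le2\operatorname{tr}(W^2)\,\mathbb E\sum_t\chi_t(v_t^2+2\sigma^2v_t)\le C\ell .$$

By Chebyshev's inequality and a union bound, with probability at least $1-\delta/2$ we have $|\sum_t\xi_t|\le Cn^3$ at all the levels $\ell=n^4$, $n\ge1$.

Given $T$, let $n$ be the least positive integer with $A_T\le n^4$. The indices selected at level $n^4$ include all $t<T$, so $S_T\le n^4\operatorname{tr}W+Cn^3$. If $n\ge2$, the indices selected at level $(n-1)^4$ are all smaller than $T$, and their variances sum to at least $(n-1)^4-\bar\kappa$. Thus $S_T\ge(n-1)^4\operatorname{tr}W-Cn^3$, which is also true for $n=1$. It follows that

$$|S_T-A_T\operatorname{tr}W|\le C(1+A_T)^{3/4},$$

and this implies the first inequality in (8).

For the second, write $e_t=(y_t-\mu_t)-\varepsilon_t$. The innovations $y_t-\mu_t$ are conditionally Gaussian martingale differences for the filtration $(\mathcal F_t)$. The $\varepsilon_t$ are such differences for this filtration enlarged by $\Delta$. In both cases $\mu_t$ is predictable and the conditional covariance is at most $(\sigma^2+\bar\kappa)I_m$. If $n_t$ denotes either sequence and $c_0=(\sigma^2+\bar\kappa)\|W\|/2$, then

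$$\exp\Big(\theta\sum_{t<T}\mu_t^\top Wn_t-c_0\theta^2P_T\Big)$$

is a supermartingale in the corresponding filtration. Apply Ville's inequality with $\theta=\pm\eta/(2c_0)$, allowing failure probability $\delta/8$ in each of the four cases. ∎

## IV. GP-BASED LEARNING CONTROL WITH UNKNOWN ACTUATION

### A. Controller Design

A *direction field* is a continuous map $g$ from $\partial U$ to the unit sphere of $\mathbb R^m$ with nonzero Brouwer degree. For $m=1$, this means that $g$ has opposite signs at the two endpoints. A direction field is a guess of how the plant responds to saturated inputs. The controller draws such guesses from a distribution $\pi$ on a finite or countable set of fields.

**Condition 3.** For every $x\in X$, a field $g$ drawn from $\pi$ satisfies, with probability at least $a$,

$$\|F(x,u)+\lambda g(u)\|\ge a\qquad\text{for all }u\in\partial U,\ \lambda\ge0 .\tag{9}$$

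Part (c) of the following lemma shows that this condition requires no knowledge of the control direction.

**Lemma 4.**

(a) Let $f:U\to\mathbb R^m$ be continuous and have no zero. For every direction field $g$, there are $u\in\partial U$ and $\lambda>0$ with $f(u)=-\lambda g(u)$.

(b) Let $U$ be a ball centered at zero, and let $\pi$ be concentrated on $g(u)=u/\|u\|$. Suppose that $F(x,u)=J^{-1}(u-u^*(x))$, where $J\succ0$ and $u^*$ is Lipschitz with values in the interior of $U$. Then $F^\top Jg>0$ on $X\times\partial U$, and Conditions 1 and 3 hold for some $a,L$.

(c) Let $\pi$ give positive mass to every member of a countable uniformly dense set of direction fields. Suppose that $F$ is continuously differentiable near $Z$. Suppose also that each $F(x,\cdot)$ has exactly one zero in $U$, that this zero is interior, and that $\partial_uF$ is invertible there. Then Conditions 1 and 3 hold for some $a,L$.

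*Proof.* (a) Otherwise, $(1-\theta)g+\theta f$, $0\le\theta\le1$, is a homotopy without zeros on $\partial U$. Then $g$ has the same degree as $f$, which is zero.

(b) Condition 1 is immediate. On $\partial U$ we have $F^\top Jg=(u-u^*)^\top u/\|u\|>0$. Hence $\|F+\lambda g\|_J\ge\|F\|_J$, and the right side has a positive minimum on $X\times\partial U$.

(c) The zero set is compact, so the zero $u^*(x)$ depends continuously on $x$. Suppose that $\|F(x,u)\|/\|u-u^*(x)\|$ tends to zero along a sequence. Any limit point of the sequence lies on the graph of $u^*$, which contradicts the invertibility of $\partial_uF$. This gives the lower bound in Condition 1. The upper bound holds because $F$ is Lipschitz on $Z$. The map $u^*$ is Lipschitz because

$$a\|u^*(x)-u^*(x')\|\le\|F(x',u^*(x))-F(x,u^*(x))\|\le C\|x-x'\| .$$

For each $x$, the map $F(x,\cdot)/\|F(x,\cdot)\|$ on $\partial U$ has degree $\pm1$. Some field $g$ of positive mass therefore satisfies $F(x,\cdot)^\top g>0$ on $\partial U$, and the same field works in a neighborhood of $x$. By compactness, finitely many fields suffice for all of $X$. For the appropriate field, $\|F+\lambda g\|\ge\|F\|\ge\min_{X\times\partial U}\|F\|>0$. ∎

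The controller is given a finite or countable list of continuous kernels $\kappa^1,\kappa^2,\dots$, all bounded by $\bar\kappa$ on $Z$. We assume that $\kappa=\kappa^{j_*}$ for some index $j_*$, which the controller does not know. Let $\mu_t^j$ and $v_t^j$ be the posterior quantities computed with $\kappa^j$, and let $f_t^j$ be the density of $\mathcal N(\mu_t^j,(\sigma^2+v_t^j)I_m)$.

> **Algorithm 1:** Certainty equivalence with a topological fallback
>
> **Initialization:** Choose the list of kernels and $\pi$.
>
> **For** $t=0,1,2,\dots$
>
> 1. Select an index $j_t$ that maximizes $4^{-j}\prod_{i<t}f_i^j(y_i)$, and set $\hat\mu_t(\cdot)=\mu_t^{j_t}(\cdot)$.
> 2. If $\hat\mu_t(x_t,u)=0$ has a solution in $U$, take it as $u_t$.
> 3. Otherwise make a *fallback step*. Draw $g$ from $\pi$, independently of everything else. Take $u_t\in\partial U$ with $\hat\mu_t(x_t,u_t)=-\lambda g(u_t)$ for some $\lambda>0$.
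> 4. Apply $u_t$, observe $y_t$, and update the posteriors.

The maximum in step 1 exists because the densities are uniformly bounded. Step 3 is possible by Lemma 4(a). The solution sets are compact, so taking the smallest index and the lexicographically smallest input makes the rule measurable.

In a fallback step, the model predicts a response opposite to the guess. If the guess is roughly right, the model makes an error of fixed size at the point being sampled. Inequality (7) and the next lemma allow only finitely many such errors. Write $\hat\mu_t=\hat\mu_t(z_t)$.

**Lemma 5.** Under Assumption 2, Algorithm 1 satisfies

$$\mathbb E\sum_{t\ge0}\min\{1,\|\hat\mu_t-\mu_t\|^2\}\le C\,2^{j_*} .$$

*Proof.* Put $Y_t^j=\prod_{i<t}\big(f_i^j(y_i)/f_i^{j_*}(y_i)\big)^{1/2}$ and $H_t^j=1-\int(f_t^jf_t^{j_*})^{1/2}$. The conditional density of $y_t$ given $\mathcal F_t$ is $f_t^{j_*}$, so

$$\mathbb E[Y_{t+1}^j\mid\mathcal F_t]=Y_t^j(1-H_t^j).$$

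Telescoping gives $\mathbb E\sum_tY_t^jH_t^j\le1$. If $j_t=j$, then $Y_t^j\ge2^{j-j_*}$. Therefore

$$\mathbb E\sum_tH_t^{j_t}\le\sum_{j\ge1}2^{j_*-j}\le2^{j_*}.$$

Finally, the formula for the affinity of two Gaussian densities gives

$$H_t^j\ge1-\exp\Big(-\frac{\|\mu_t^j-\mu_t\|^2}{8(\sigma^2+\bar\kappa)}\Big)\ge c\min\{1,\|\mu_t^j-\mu_t\|^2\}.\qquad∎$$

### B. Optimality Analysis

Under Assumption 2, Conditions 1–3 are events. The probabilities below refer jointly to the plant, the noise and the draws of the controller.

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $a,L>0$ and $\eta,\delta\in(0,1)$. There is a constant $C$, independent of $F_0$ and $(G_t)$, with the following properties.

1) For every controller, with probability at least $1-\delta$,

$$R_T\ge(1-\eta)\,\sigma^2\operatorname{tr}(W)\,\Gamma_T^\circ-C\tag{10}$$

for all $T$ for which Conditions 1 and 2 hold.

2) For Algorithm 1, the following is true with probability at least $1-\delta$. If Conditions 1 and 3 hold, then there are at most $C$ fallback steps, $\sum_{t\ge0}\|F_t\|^{2p}\le C$, and

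$$R_T\le(1+\eta)\,\sigma^2\operatorname{tr}(W)\,\Gamma_T^\circ+C\tag{11}$$

for all $T$ at which Condition 2 holds.

*Proof.* We apply the lemmas with a small parameter $\eta'$, chosen at the end.

Condition 1 gives $\|u_t-u^*(x_t^\circ)\|\le\|F_t\|/a+L\|x_t-x_t^\circ\|$. Together with Condition 2, this yields $\sum_{t<T}\|z_t-z_t^\circ\|^2\le C_0R_T$, where $C_0$ depends only on $a,L,W$. Lemma 2, applied in both directions, gives

$$\Gamma_T\le(1+\eta')\Gamma_T^\circ+\eta'C_0R_T+C,\qquad \Gamma_T^\circ\le(1+\eta')\Gamma_T+\eta'C_0R_T+C .\tag{12}$$

Next, $R_T=P_T+2\sum_{t<T}\mu_t^\top We_t+S_T$. By (6) and (8), with probability at least $1-\delta/2$ and for all $T$,

$$R_T\ge(1-2\eta')P_T+(1-\eta')\sigma^2\operatorname{tr}(W)\Gamma_T-C,\tag{13}$$

$$R_T\le(1+2\eta')P_T+(1+\eta')^2\sigma^2\operatorname{tr}(W)\Gamma_T+C .\tag{14}$$

Drop $P_T$ from (13) and insert the second inequality of (12). This gives

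$$\big(1+\eta'C_0\sigma^2\operatorname{tr}W\big)R_T\ge\frac{1-\eta'}{1+\eta'}\,\sigma^2\operatorname{tr}(W)\Gamma_T^\circ-C .$$

Since $C_0$ does not depend on $\eta'$, a small enough $\eta'$ proves (10).

Now consider Algorithm 1. Let $\mathcal A$ be the event that Conditions 1 and 3 hold, and let $B_t$ be the indicator of a fallback step at time $t$. The event $\mathcal A$ depends only on $\Delta$, and $B_t$ is determined before $g$ is drawn. If the drawn field satisfies (9), then $\|F_t-\hat\mu_t\|\ge a$. Therefore

$$a\,\mathbb E[\mathbf 1_{\mathcal A}B_t]\le\mathbb P(\|e_t\|\ge a/2)+\mathbb P(\|\hat\mu_t-\mu_t\|\ge a/2).$$

By (7) and Lemma 5, the right side is summable. Hence $\mathbb E[\mathbf 1_{\mathcal A}\sum_tB_t]\le C$.

On $\mathcal A$ we have $\|\mu_t\|\le L\operatorname{diam}U+\|e_t\|$. Also, $\hat\mu_t=0$ whenever $B_t=0$. Distinguishing $\|e_t\|\le1$ from $\|e_t\|>1$, we get

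$$\|\mu_t\|^2\le C\big(\min\{1,\|\mu_t\|^2\}+\|e_t\|^{2p}\big)\le C\big(B_t+\min\{1,\|\hat\mu_t-\mu_t\|^2\}+\|e_t\|^{2p}\big).$$

Thus $\mathbb E[\mathbf 1_{\mathcal A}P_\infty]\le C$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\mathbf 1_{\mathcal A}\Big(P_\infty+\sum_tB_t+\sum_t\|e_t\|^{2p}\Big)\le C .$$

This bounds the number of fallback steps. Since $F_t=\mu_t+e_t$, it also bounds $\sum_t\|F_t\|^{2p}$.

Finally, insert $P_T\le C$ and the first inequality of (12) into (14). For small $\eta'$, the resulting multiple of $R_T$ can be moved to the left side, which proves (11). ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, with $\kappa(z,z)>0$ on $Z$. Almost surely on the event that Conditions 1–3 hold for some $a,L$ and all horizons,

$$\liminf_{T\to\infty}\frac{R_T}{\sigma^2\operatorname{tr}(W)\Gamma_T^\circ}\ge1\quad\text{for any given controller},$$

$$\lim_{T\to\infty}\frac{R_T}{\sigma^2\operatorname{tr}(W)\Gamma_T^\circ}=1\quad\text{for Algorithm 1}.$$

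On this event, Algorithm 1 almost surely makes finitely many fallback steps and satisfies $u_t-u^*(x_t)\to0$.

*Proof.* We have $\Gamma_T^\circ\ge\log\big(1+T\min_Z\kappa(z,z)/\sigma^2\big)\to\infty$. Apply Theorem 1 with $a=\eta=1/n$ and $L=n$, and let $\delta\to0$. Then intersect the resulting events over $n\ge2$. ∎

**Remark 2.** By Fubini's theorem, the corollary is a statement about almost every plant under the prior. The lower bound cannot hold for every plant, because a controller may have the ideal input of one plant built in. Algorithm 1 does not use $W$, so it is optimal for each weight.

**Remark 3.** Conditions 1 and 3 survive small $C^1$ perturbations of a plant as in Lemma 4(b). Indeed, the two-sided Lipschitz bounds in $u$ and inequality (9) persist, and a zero then exists by Lemma 4(a). The kernels named after Assumption 1 have $C^1$ sample paths. With such a nominal model, the two conditions therefore have positive prior probability, which tends to one as the signal variance tends to zero.

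The upper bound can also be proved without a prior on the plant.

**Theorem 2.** Let Assumption 1 hold. Let $\Delta$ be a fixed function whose components lie in the RKHS of $\kappa$, and let Algorithm 1 use this kernel alone. Suppose that Condition 1 holds, and that $F^\top Wg\ge0$ on $X\times\partial U$ for every field $g$ of positive mass. Then, for any $\eta,\delta\in(0,1)$, with probability at least $1-\delta$, inequality (11) holds for all $T$ at which Condition 2 holds. The constant now depends also on the RKHS norms of the components of $\Delta$.

*Proof.* Either $e_t=F_t$, or $e_t=F_t+\lambda g(u_t)$ with $\lambda>0$. In both cases $\|F_t\|_W\le\|e_t\|_W$.

Let $b_t=\sigma^2/(\sigma^2+v_t)$. For any scalar data sequence, the kernel ridge regression identity [20] states that

$$\sum_{t<T}b_t(y_t-\mu_t)^2=\min_f\Big\{\sum_{t<T}\big(y_t-F_0(z_t)-f(z_t)\big)^2+\sigma^2\|f\|^2\Big\},$$

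where $f$ ranges over the RKHS. Apply it to each coordinate of $W^{1/2}y_t$, and insert the corresponding coordinate of $W^{1/2}\Delta$ on the right. Since $y_t-\mu_t=e_t+\varepsilon_t$, we obtain

$$\sum_{t<T}b_t\|e_t\|_W^2\le-2\sum_{t<T}b_te_t^\top W\varepsilon_t+\sum_{t<T}(1-b_t)\|\varepsilon_t\|_W^2+C .$$

Both $b_t$ and $e_t$ are now predictable. For small $\theta>0$ and all $\beta\in[0,1]$,

$$\mathbb E\,e^{\theta\beta\|\varepsilon_t\|_W^2}=\det(I-2\theta\beta\sigma^2W)^{-1/2}\le e^{(1+\eta')\theta\beta\sigma^2\operatorname{tr}W}.$$

Also, $\sum_{t<T}(1-b_t)\le\Gamma_T$. By Ville's inequality, with probability at least $1-\delta$ and for all $T$, the two sums on the right are at most $\eta'\sum_{t<T}b_t\|e_t\|_W^2+C$ and $(1+\eta')\sigma^2\operatorname{tr}(W)\Gamma_T+C$, respectively.

By Lemma 1, at most $C$ steps have $v_t>\eta'\sigma^2$, and each of them has bounded regret. On all other steps, $1\le(1+\eta')b_t$. Hence

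$$R_T\le\frac{(1+\eta')^2}{1-\eta'}\,\sigma^2\operatorname{tr}(W)\Gamma_T+C .$$

The first inequality of (12) completes the proof. ∎

## V. GROWTH RATES AND APPLICATION TO ATTITUDE TAKEOVER

### A. Growth of the Optimal Regret

The ideal trajectory lies on the graph of $u^*$, which has dimension at most $d$ whatever the number of inputs. We use the following standard facts; see, for example, [21]. For the squared exponential kernel, $\phi$ and the sample paths are analytic. For the Matérn kernel, they are of class $C^\beta$ for every $\beta<\nu$, and the RKHS is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$ with an equivalent norm.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $F_0$ be analytic near $Z$. The following hold almost surely on the event that Conditions 1 and 3 hold, with constants that may depend on the plant.

1) For a kernel of rank $M$, $\Gamma^\circ_T\le M\log(1+\bar\kappa T/\sigma^2)$.

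2) For the squared exponential kernel, $\Gamma_T^\circ=O(\log^{d+1}T)$.

3) For the Matérn kernel with $\nu>1$, $\Gamma_T^\circ\le T^{d/(2\nu+d)+o(1)}$. Suppose also that, for some $n_0$, the state $x^\circ_{t+n_0}$ has a uniformly bounded conditional density given $\Delta,x_0^\circ,\dots,x_t^\circ$. Then $\Gamma_T^\circ\ge cT^{d/(2\nu+d)}$ for all large $T$.

*Proof.* Part 1 follows from the rank and the trace of the Gram matrix.

By Condition 3, $u^*$ is interior, and Condition 1 then makes $\partial_uF$ invertible on its graph. By the implicit function theorem, $\Phi(x)=\phi(x,u^*(x))$ is locally the restriction of an analytic map in part 2, and of a $C^\beta$ map in part 3, for any noninteger $\beta\in(1,\nu)$. If $\Phi(X)$ lies within distance $\xi$ of a subspace of dimension $n$, then (5) gives

$$\Gamma_T^\circ\le C\big(n\log(1+T)+T\xi^2\big).$$

In the analytic case, take Taylor polynomials of degree $k$ on a fixed, sufficiently fine finite cover of $X$. Their coefficients span a subspace with $n\le Ck^d$ and $\xi\le C2^{-k}$. The choice $k=\lceil\log_2T\rceil$ proves part 2.

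In the Matérn case, Taylor polynomials on cubes of side $\rho$ give $n\le C\rho^{-d}$ and $\xi\le C\rho^\beta$. Take $\rho=T^{-1/(2\beta+d)}$. Since $\beta<\nu$ is arbitrary, the upper bound follows.

For the lower bound, take $\rho=T^{-1/(2\nu+d)}$. Split the time indices by their residues modulo $n_0$. The conditional Chernoff bound and the Borel–Cantelli lemma show that, for large $T$, each cube contains at most $CT\rho^d$ of the first $T$ ideal states. Since only $C\rho^{-d}$ cubes meet $X$, at least $c\rho^{-d}$ cubes contain at least $cT\rho^d$ states each.

The graph of $u^*$ over one cube has diameter $O(\rho)$. We can therefore keep a fixed fraction of these cubes and choose functions $f_k(z)=\rho^\nu\chi((z-\zeta_k)/\rho)$ with disjoint supports, where $\chi$ is a fixed smooth bump, such that $f_k=\rho^\nu$ on the graph over the $k$th cube.

Let $\gamma=\nu+D/2$. Dilation by $\rho\le1$ multiplies the squared $H^\gamma$ norm by at most $\rho^{D-2\gamma}=\rho^{-2\nu}$. Translates of $\chi$ with disjoint supports are orthogonal in $H^{\lceil\gamma\rceil}$. Consequently, $\|\sum_kc_kf_k\|^2\le C\sum_kc_k^2$ in the RKHS. By duality, the kernel $C\kappa(z,z')-\sum_kf_k(z)f_k(z')$ is positive semidefinite. Hence

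$$\Gamma_T^\circ\ge c\rho^{-d}\log(1+cT\rho^{d+2\nu})\ge c\rho^{-d}.\qquad∎$$

The saturated regressors of Remark 1 satisfy the density hypothesis. For the spacecraft dimensions $d=6$ and $m=3$, the upper bounds have orders $\log^7T$ and $T^{6/(2\nu+6)+o(1)}$. The standard bounds on the maximal information gain [16], [22] have orders $\log^{10}T$ and $T^{9/(2\nu+9)+o(1)}$.

**Remark 4.** The value of knowing the input matrix can be read from the law. Take $\kappa(z,z')=\kappa_{\rm x}(x,x')+u^\top u'$, so that $\Delta(x,u)=\Delta_{\rm x}(x)+Bu$ with an unknown matrix $B$. A controller that is told $B$ is still subject to (10) with the kernel $\kappa_{\rm x}$, because $Bu$ can be absorbed into $F_0$. By subadditivity, the two ideal information gains differ by $O(\log T)$. Whenever $\Gamma_T^\circ/\log T\to\infty$, exact knowledge of the input matrix therefore does not improve the leading term.

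### B. Large-Angle Takeover Maneuvers

We return to (1). Gaussian disturbances eventually drive the spacecraft out of any compact envelope, so the result is stated on long finite horizons. Let $x_t^r$ be the planned maneuver, that is, the solution of (3) from $x_0$ with $y_t\equiv0$. For small $h$, it converges to the desired attitude at rest.

**Condition 4.** The envelope $X$ is a compact subset of $\{\|q\|<1\}\times\mathbb R^3$. There is $r>0$ such that, for all sufficiently small $h$, $X$ contains the closed ball of radius $r$ around every $x_t^r$.

For the rigid body (2), $F(x,u)=J^{-1}(u-u^*(x))$ with

$$u^*(x)=J\alpha_c(x)+\omega^\times J\omega-\tau(x).$$

Suppose that $\tau$ is Lipschitz, $U$ is a centered ball, and $u^*$ stays a fixed distance inside $U$ on the envelope. This is a torque margin for the controller that knows the plant. By Lemma 4(b), Conditions 1 and 3 then hold with the single field $g(u)=u/\|u\|$. The constants are uniform in small $h$, because $\alpha_c$ is uniformly Lipschitz. If $\tau$ and $\alpha_0$ are $C^\infty$, the hypotheses of Theorem 2 also hold, with $W=J$ and any Matérn kernel with $\nu>1$.

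**Theorem 3.** Consider the spacecraft (1) under Assumption 1 and Condition 4. Fix $a,L>0$ and $\eta,\delta\in(0,1)$. There are constants $h_0,c,C>0$ such that, for every $h\le h_0$, each of the following holds with probability at least $1-\delta$, simultaneously for all $T\le e^{c/h}$.

1) Let Assumption 2 hold and let any controller be used. If Condition 1 holds and $x_t\in X$ for all $t<T$, then (10) holds.

2) Let Assumption 2 hold and let Algorithm 1 be used. If Conditions 1 and 3 hold, then $x_t\in X$ for all $t\le T$, inequality (11) holds, and

$$\sum_{t<T}\|x_t-x_t^\circ\|^2\le C(1+\Gamma_T^\circ).\tag{15}$$

3) Under the hypotheses of Theorem 2, the conclusions of part 2 hold for those $T$ that also satisfy $h(1+\Gamma_T^\circ)\le c$.

*Proof.* Define $G_t$ by (3) when the successor lies in $X$, and as $x_0$ otherwise. This gives a system of the form (4) that agrees with the spacecraft until the first exit. The constants in Theorems 1 and 2 do not depend on $F_0$ or $(G_t)$, and hence not on $h$.

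Take $h_0$ so small that $hk_p\le1$, $hk_d\le1$, and the $q$-components of all states in $X$ and of their successors lie in a fixed closed ball inside $\{\|q\|<1\}$. Let $L_1$ be a Lipschitz constant of $\Xi$ and $w$ on this ball.

*Comparison of trajectories.* Let $x$ and $x'$ be two solutions of (3) from $x_0$ that lie in $X$ before time $t$. Suppose that $\|s_i'-s_i^r\|\le k_p/(2L_1)$ for $i<t$. Subtracting the equations for $q$ gives

$$\begin{aligned}\|q_{i+1}-q'_{i+1}\|&\le(1-hk_p+hL_1\|s'_i\|)\|q_i-q_i'\|+h\|s_i-s_i'\|\\&\le e^{-hk_p/2+hL_1\|s_i^r\|}\|q_i-q_i'\|+h\|s_i-s_i'\| .\end{aligned}$$

We have $h\sum_i\|s_i^r\|=\|s_0\|/k_d$ and $h\sum_ie^{-ihk_p/2}\le4/k_p$. Iterating, applying Young's convolution inequality and using $\omega=s+w(q)$, we obtain

$$\max_{i\le t}\|x_i-x_i'\|\le C_1\max_{i\le t}\|s_i-s_i'\|,\qquad\sum_{i\le t}\|x_i-x'_i\|^2\le C_1^2\sum_{i\le t}\|s_i-s_i'\|^2,\tag{16}$$

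with $C_1$ independent of $h$ and $t$. Put $\rho=\min\{k_p/(2L_1),\,r/(2C_1)\}$.

*The ideal trajectory.* Up to its first exit,

$$s_t^\circ-s_t^r=n_t:=h\sum_{i<t}(1-hk_d)^{t-1-i}\varepsilon_i .$$

Each coordinate of $n_t$ is Gaussian with variance at most $\sigma^2h/k_d$. Thus $\mathbb P(\|n_t\|>\rho)\le6e^{-c_1/h}$, where $c_1=\rho^2k_d/(6\sigma^2)$. For $c\le c_1/2$ and small $h_0$, with probability at least $1-\delta/2$ we have $\|n_t\|\le\rho$ for all $t\le e^{c/h}$. We work on this event. Induction using (16) with $x'=x^r$ shows that the ideal trajectory stays in $X$.

*Verification of Condition 2.* If the actual trajectory lies in $X$ before time $t$, then

$$s_t-s_t^\circ=h\sum_{i<t}(1-hk_d)^{t-1-i}F_i .\tag{17}$$

The weights in this convolution sum to at most $1/k_d$. By (16) with $x'=x^\circ$, Condition 2 holds at horizon $t$ with the constant $C_1/k_d$. We may therefore apply Theorems 1 and 2 with $\max\{L,C_1/k_d\}$ in place of $L$ and $\delta/2$ in place of $\delta$. This proves part 1.

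*Containment.* Suppose that $x_i\in X$ for all $i<t$, where $t\le T$. For any $k\ge1$, Hölder's inequality in (17) gives

$$\max_{i\le t}\|s_i-s_i^\circ\|\le k_d^{-1+1/k}\Big(h\sum_{i<t}\|F_i\|^k\Big)^{1/k}.$$

In part 2, take $k=2p$. The sum is at most $C$ by Theorem 1, so the right side is at most $\rho$ for small $h_0$. In part 3, take $k=2$. The sum is at most $C(1+\Gamma_T^\circ)$ by Theorem 2, so the right side is at most $\rho$ for small $c$.

In both cases, $\|s_i-s_i^r\|\le2\rho$ for $i\le t$. By (16), $\|x_t-x_t^r\|\le r$, and hence $x_t\in X$. By induction, no exit occurs up to time $T$. Condition 2 then holds at horizon $T$, which gives (11) and (15). ∎

The constant $C$ does not grow as $h\to0$. Parts 1 and 2 therefore determine the leading term of the regret whenever $\Gamma_T^\circ$ is large within the admissible range of horizons.

## VI. CONCLUSION

Under a GP prior and Conditions 1–3, the least regret of learning a plant with unknown actuation is $\sigma^2\operatorname{tr}(W)\Gamma_T^\circ$ to first order. Deliberate excitation cannot reduce this term. Certainty equivalence attains it once the steps without a model inverse are handled by a degree argument. For the discretized takeover problem with a torque margin and fast sampling, the same controller keeps the spacecraft in its envelope with high probability on exponentially long horizons, without a separate identification phase.

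The additive constants have not been optimized and may be large. The analysis assumes exact state measurements and exact solution of the $m$-dimensional equations in Algorithm 1. It does not cover sensor noise, forgetting factors, or costs that penalize the torque itself.

## REFERENCES

[1] Y. Liu, P. Wang, C.-H. Lee, and R. Tóth, "Attitude takeover control for noncooperative space targets based on Gaussian processes with online model learning," arXiv:2310.15883, 2023.

[2] A. J. Calise, N. Hovakimyan, and M. Idan, "Adaptive output feedback control of nonlinear systems using neural networks," *Automatica*, vol. 37, 2001.

[3] G. Chowdhary, H. A. Kingravi, J. P. How, and P. A. Vela, "Bayesian nonparametric adaptive control using Gaussian processes," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, 2015.

[4] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Adv. Appl. Math.*, vol. 3, 1982.

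[5] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," arXiv:2006.12466, 2020.

[6] B. Sukhija, L. Treven, F. Dörfler, S. Coros, and A. Krause, "NeoRL: Efficient exploration for nonepisodic RL," arXiv:2406.01175, 2024.

[7] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Regret bounds for adaptive nonlinear control," arXiv:2011.13101, 2020.

[8] H. Li, "Adaptive control for general nonlinear stochastic systems," arXiv:2610.35182, 2026.

[9] T. L. Lai, "Asymptotically efficient adaptive control in stochastic regression models," *Adv. Appl. Math.*, vol. 7, 1986.

[10] T. L. Lai and C. Z. Wei, "Asymptotically efficient self-tuning regulators," *SIAM J. Control Optim.*, vol. 25, 1987.

[11] L. Guo, "Convergence and logarithm laws of self-tuning regulators," *Automatica*, vol. 31, 1995.

[12] Z. Liu, "Control and identification in least-squares self-tuning regulation with unknown input gain," arXiv:2609.11831, 2026.

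[13] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[14] P. R. Kumar, "Convergence of adaptive control schemes using least-squares parameter estimates," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[15] M. W. Seeger, S. M. Kakade, and D. P. Foster, "Information consistency of nonparametric Gaussian process methods," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[16] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[17] D. P. Foster and S. Hart, "Forecast hedging and calibration," *J. Polit. Econ.*, vol. 129, 2021.

[18] S. Walker, "New approaches to Bayesian consistency," *Ann. Statist.*, vol. 32, 2004.

[19] J. Poland and M. Hutter, "Asymptotics of discrete MDL for online prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

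[20] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," *Theor. Comput. Sci.*, vol. 473, 2013.

[21] A. van der Vaart and H. van Zanten, "Information rates of nonparametric Gaussian process methods," *J. Mach. Learn. Res.*, vol. 12, 2011.

[22] S. Vakili, K. Khezeli, and V. Picheny, "On information gain and regret bounds in Gaussian process bandits," in *Proc. AISTATS*, 2021.
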